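# A doubly logarithmic dual algorithm for discounted stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear ratios on a simplex, the dual algorithm of Barros, Frenk, Schaible and Zhang for generalized fractional programs is strategy iteration in a stochastic game with one state. Its superlinear convergence rests on a uniqueness assumption that fails when the optimal primal strategy is mixed. We add a weighted least-squares step and obtain an algorithm for every finite zero-sum discounted stochastic game. Suppose there are $n$ states, at most $m$ actions per state, rewards in $[-1,1]$ and discount factor $1-1/H$. The algorithm produces strategies with nondecreasing guarantees and reaches accuracy $\varepsilon$ in
$$O\big(nm^2\,(H\log(nmH)+\log\log(1/\varepsilon))\big)$$
iterations. Each iteration solves $O(nm)$ linear programs and one linear system in exact arithmetic. The bound needs no uniqueness or nondegeneracy assumption and contains no other function of the data. A variant replaces the dependence on $H$ by a dependence on $\log H$, given a routine that approximates games of small bit size. As a consequence, for a fixed discount factor and a fixed bound (at least two) on the number of actions of one player, comparing the value of a game exactly with a rational number is polynomial-time equivalent to PosSLP.

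*Keywords:* Generalized fractional programming; Stochastic games; Strategy iteration; Duality; Superlinear convergence; PosSLP

## 1. Introduction

Minimizing the largest of several ratios is a zero-sum game in which the opponent chooses weights for the ratios [9]. For linear ratios with positive denominators on a simplex, it is a stochastic game in the sense of Shapley [21] with a single state. A game with several states is a system of such programs, each of whose numerators depends on the optimal values of the others.

The two subjects have developed parallel algorithms. The Dinkelbach-type method [10] approaches the optimal value from above, and a scaled form has order greater than one under regularity conditions [8]. Barros, Frenk, Schaible and Zhang [6] introduced a dual method that approaches the value from below. They proved superlinear convergence when the best reply to every optimal dual solution is unique.

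In stochastic games the corresponding method is the Hoffman–Karp iteration [17,20], which converges globally but in general only linearly. The Newton method of Pollatschek and Avi-Itzhak [19] is often faster but may cycle [22]. Its damped form [14] can also fail, as shown in [5], where a safeguarded method with a linear guarantee is given.

Much more is known when the players move in turn. For a fixed discount factor, strategy iteration then terminates after a number of steps that is polynomial in the numbers of states and actions alone [16,24]. With simultaneous moves the value may be irrational, so finite termination is impossible. The natural substitute is a bound that is independent of the data and grows only like $\log\log(1/\varepsilon)$, as for Newton's method at a regular root.

We know of no earlier bound of this kind. The algorithms in [15,18] are exponential in the number of states. A recent preprint [3] announces approximation of the value in polynomial time. Such a guarantee gives polynomially many correct digits, whereas exact questions about the value can require exponentially many. For exact comparison with a rational number, which is at least as hard as the square-root-sum problem, the best upper bound known to us comes from the existential theory of the reals [13].

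This paper proves such a bound for all finite discounted games, counting a linear program as one step (Theorem 3.1). It then uses the bound to determine the complexity of exact comparison when the discount factor is fixed and one player has boundedly many actions (Theorem 5.1).

Several ingredients have antecedents. The coordinate maxima in Section 3 are a version of the max central path [2]. Guessing vanishing variables from their rate of decrease is the idea behind Tapia's indicators [11]. Weighted least squares were used to cross many scales at once by Vavasis and Ye [23], and Lemma 3.2 uses the maximal determinant argument for barycentric spanners [4]. The passage from doubly exponential convergence to PosSLP follows the treatment of branching processes in [12]. The new element is a step that gains an arbitrary prescribed factor except near $O(nm^2)$ scales, whatever the game and however large the factor.

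Section 2 recalls the model and the dual algorithm. Section 3 develops the new algorithm and its convergence bound. Section 4 gives a variant for discount factors close to one, and Section 5 contains the complexity results.

## 2. Algorithms for fractional programs and stochastic games

We write $\Sigma$ for a unit simplex and $\mathbf 1$ for a vector of ones, of the appropriate dimension. The norm $\|\cdot\|$ of a vector or matrix is its largest absolute entry. For a matrix $A$, let
$$\operatorname{val}A:=\min_{x\in\Sigma}\max_{y\in\Sigma}y^TAx .$$

In state $s\in\{1,\dots,n\}$ the maximizer chooses a row $i\in I_s$ and the minimizer a column $j\in J_s$, where $|I_s|+|J_s|\le m$. The rewards form a matrix $R_s$. The discounted probabilities of moving to state $t$ form a matrix $P_{st}\ge0$, and $\sum_tP_{st}\le\gamma\mathbf 1\mathbf 1^T$ with $0<\gamma<1$. Put $H:=1/(1-\gamma)$ and, for $v\in\mathbb R^n$,
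$$A_s(v):=R_s+\sum_t v_tP_{st}-v_s\mathbf 1\mathbf 1^T,\qquad F_s(v):=\operatorname{val}A_s(v),\qquad T(v):=v+F(v).$$
The map $T$ preserves order and is a $\gamma$-contraction [21]. The value $v^*$ of the game is the unique solution of
$$(P)\qquad F(v)=0 .$$
We shall often use the inequality
$$\|A_s(v)-A_s(w)\|\le2\|v-w\|. \tag{1}$$

A stationary strategy $y=(y_s)$ guarantees the maximizer the vector $c(y)$, the fixed point of
$$T^y_s(v):=v_s+\min_{x\in\Sigma}y_s^TA_s(v)x .$$
This map also preserves order and is a $\gamma$-contraction. Computing $c(y)$ is a Markov decision problem, and hence one linear program.

Call $v$ a *lower vector* if $F(v)\ge0$. The following facts are standard.

**Lemma 2.1.**

(a) *For every $w$, $\|w-v^*\|\le H\|F(w)\|$ and $\|F(w)\|\le2\|w-v^*\|$.*

(b) *For every $w$, the vector $w-H\|F(w)\|\mathbf 1$ is lower. The componentwise maximum of two lower vectors is lower.*

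(c) *If $u$ is lower and $y_s$ is optimal in $A_s(u)$ for every $s$, then $T(u)$ and $c(y)$ are lower, and $u\le T(u)\le c(y)\le v^*$.*

**Proof.** Part (a) follows from the contraction property. For $\rho=H\|F(w)\|$ we have
$$T(w-\rho\mathbf 1)\ge T(w)-\gamma\rho\mathbf 1\ge w-\rho\mathbf 1 .$$
Together with order preservation, this gives (b).

If $u$ is lower, its iterates under $T$ increase to $v^*$. So $T(u)$ is lower, and every lower vector is at most $v^*$. Since $T^y(u)=T(u)\ge u$, the iterates of $u$ under $T^y$ increase to $c(y)$. Finally, $c(y)=T^y(c(y))\le T(c(y))$. $\square$

This leads to the following method.

**Algorithm 2.1** (Dual algorithm).

- Step 0. Take a lower vector $v^0$ and let $k:=0$.
- Step 1. For every $s$, determine an optimal row strategy $y^{k+1}_s$ of $A_s(v^k)$.
- Step 2. **If** $F(v^k)=0$, **Stop**. **Else** let $v^{k+1}:=c(y^{k+1})$ and $k:=k+1$, and **GoTo** Step 1.

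For $n=1$, put $f(x)=R_1x$ and $g(x)=(\mathbf 1\mathbf 1^T-P_{11})x$. Then
$$v^*=\min_{x\in\Sigma}\max_i\frac{f_i(x)}{g_i(x)},\qquad c(y)=\min_{x\in\Sigma}\frac{y^Tf(x)}{y^Tg(x)},$$
and Algorithm 2.1 is the algorithm of [6]. For an optimal $y$, the second minimum is attained both at a vertex and at every solution of the first problem. The uniqueness condition of [6] therefore fails whenever the first problem has a solution that is not a vertex.

**Example 2.1.** Let $n=1$, $R_1=\operatorname{diag}(1,1)$ and $P_{11}=\operatorname{diag}(1/2,0)$. For $v\ge0$ we have $T(v)=(2+v)/(4+v)$, so $v^*=(\sqrt{17}-3)/2$. Against the optimal row strategy of $A_1(v)$, the second column ends the game with expected reward $T(v)$. Started at $0$, Algorithm 2.1 thus gives $v^{k+1}=T(v^k)$. As $T'(v^*)>0$, the convergence is only linear.

## 3. The least-squares step and how to use it

We first study a single matrix $A$ with rows $I$ and columns $J$, where $|I|+|J|\le m$ and $\operatorname{val}A=0$. Later $A$ will be the unknown matrix $A_s(v^*)$. For $\tau\ge0$, consider the nonempty polytopes
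$$X(\tau):=\{x\in\Sigma:Ax\le\tau\mathbf 1\},\qquad Y(\tau):=\{y\in\Sigma:A^Ty\ge-\tau\mathbf 1\}.$$
For $\tau>0$, define
$$\xi_j(\tau):=\max_{x\in X(\tau)}x_j,\qquad \eta_i(\tau):=\max_{y\in Y(\tau)}y_i,\qquad \tilde\xi_j(\tau):=\frac{\tau}{\xi_j(\tau)},\qquad \tilde\eta_i(\tau):=\frac{\tau}{\eta_i(\tau)} .$$
The maxima are positive, because an optimal strategy can be mixed slightly with any pure strategy. Let $\Phi$ be this family of at most $2m$ functions.

**Lemma 3.1.** *Every function in $\Phi$ is nondecreasing. Extend each to $\tau=0$ by its limit. Then for all $\tau\ge0$, $x\in X(\tau)$ and $y\in Y(\tau)$,*
$$x_j\le\xi_j(\tau),\qquad |(Ax)_i|\le2\tilde\eta_i(\tau),\qquad y_i\le\eta_i(\tau),\qquad |(A^Ty)_j|\le2\tilde\xi_j(\tau). \tag{2}$$

**Proof.** Clearly $\xi_j$ is nondecreasing. For $0<\lambda\le1$ we have $\lambda X(\tau)+(1-\lambda)X(0)\subseteq X(\lambda\tau)$. Hence $\xi_j(\lambda\tau)\ge\lambda\xi_j(\tau)$, which says that $\tilde\xi_j$ is nondecreasing. The same argument applies to $\eta_i$ and $\tilde\eta_i$.

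Let $\tau>0$ and $x\in X(\tau)$, and take $y'\in Y(\tau)$ with $y'_i=\eta_i(\tau)$. Then
$$0\le\eta_i(\tau)\,\big(\tau-(Ax)_i\big)\le y'^T(\tau\mathbf 1-Ax)\le2\tau .$$
Since $\tau\le\tilde\eta_i(\tau)$, the second inequality in (2) follows. The fourth is symmetric, and the other two hold by definition. The case $\tau=0$ follows by taking limits. $\square$

The sets $X(\tau)$ may change shape many times as $\tau$ decreases. Nevertheless, a few of them approximately span all the others.

**Lemma 3.2.** *For $K>1$ there is a set $\Theta\subset[0,\infty)$ with $|\Theta|\le2m$ and the following property. For every $\tau>0$ and $\bar x\in X(\tau)$ there are $\theta\in\Theta$ with $\theta\le\tau$ and a vector $x^\circ$ such that*

(a) *$x^\circ$ is a linear combination of at most $m$ points of $X(\theta)$, with coefficients in $[-K,K]$;*

(b) *$\|x^\circ-\bar x\|_1\le m/K$.*

**Proof.** Let $d=|J|$, and let $E$ consist of the $d$ unit vectors multiplied by $K^{-2}$. Put
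$$\Delta(\tau):=\max\{|\det(b_1,\dots,b_d)|:b_1,\dots,b_d\in X(\tau)\cup E\}.$$
This function is nondecreasing, and it is right-continuous by compactness. The vectors in $E$ and Hadamard's inequality give $K^{-2d}\le\Delta\le1$. Let $\Theta$ consist of the numbers
$$\theta_l:=\min\{\sigma\ge0:\Delta(\sigma)\ge K^{-l}\},\qquad l=1,\dots,2d,$$
omitting those for which the set is empty.

Given $\tau$, take the least $l\ge1$ with $\Delta(\tau)\ge K^{-l}$, and put $\theta=\theta_l$. Then $\theta\le\tau$ and $\Delta(\tau)\le K^{1-l}\le K\Delta(\theta)$. Let $b_1,\dots,b_d$ attain $\Delta(\theta)$. By Cramer's rule,
$$\bar x=\sum_k\lambda_kb_k,\qquad |\lambda_k|\le\Delta(\tau)/\Delta(\theta)\le K .$$
Let $x^\circ$ be the sum of the terms with $b_k\in X(\theta)$. Each remaining term has $\ell_1$-norm at most $1/K$. $\square$

The product $\xi_j\tilde\xi_j$ equals $\tau$, so at least one factor falls substantially when $\tau$ does. We shall observe which factor has fallen over a range of larger tolerances, and guess that it will continue to fall.

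These observations must be made on an approximation $\hat A$ of $A$. Fix $\tau>0$ and $K\ge3$, and suppose that $\|\hat A-A\|\le\tau/2$. For $\sigma\ge\tau$, define $\hat\xi_j(\sigma)$ and $\hat\eta_i(\sigma)$ by the same linear programs as before, with $\hat A$ in place of $A$. The feasible set for $\hat\xi_j(\sigma)$ lies between $X(\sigma/2)$ and $X(3\sigma/2)$. By Lemma 3.1,
$$\tfrac12\xi_j(\sigma)\le\hat\xi_j(\sigma)\le\tfrac32\xi_j(\sigma), \tag{3}$$
and likewise for $\hat\eta_i$. Define the positive weights
$$\alpha_j:=\begin{cases}\hat\xi_j(\tau)/K&\text{if }\hat\xi_j(K^6\tau)\ge K^3\hat\xi_j(\tau),\\ K\hat\xi_j(\tau)&\text{otherwise,}\end{cases}\qquad
\beta_i:=\begin{cases}\hat\eta_i(\tau)/K&\text{if }\hat\eta_i(K^6\tau)\ge K^3\hat\eta_i(\tau),\\ K\hat\eta_i(\tau)&\text{otherwise.}\end{cases} \tag{4}$$
The next lemma shows that the guess can be wrong only near a few scales.

**Lemma 3.3.** *There is a set $Z$ of at most $4m^2$ positive numbers, depending only on $A$ and $K$, with the following property. If $[\tau,K^6\tau]\cap Z=\emptyset$, then for every $\theta\in\Theta$ with $\theta\le\tau$ and all $i,j$,*
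$$\xi_j(\theta)\le\frac{2\alpha_j}{K},\qquad \tilde\xi_j(\theta)\le\frac{2\tau}{K\alpha_j},\qquad \eta_i(\theta)\le\frac{2\beta_i}{K},\qquad \tilde\eta_i(\theta)\le\frac{2\tau}{K\beta_i}. \tag{5}$$

**Proof.** For $\varphi\in\Phi$ and $\theta\in\Theta$, put
$$z(\varphi,\theta):=\inf\{\sigma>0:\varphi(\sigma)\ge K^2\varphi(\theta)\}.$$
Let $Z$ consist of those of these numbers that are positive and finite. For $\tau$ and $\theta$ as in the statement, we claim that
$$\varphi(K^6\tau)\ge K^2\varphi(\tau)\quad\Longrightarrow\quad\varphi(\theta)\le K^{-2}\varphi(\tau). \tag{6}$$
Indeed, the premise gives $\varphi(K^6\tau)\ge K^2\varphi(\theta)$, so $z(\varphi,\theta)\le K^6\tau$. The interval $[\tau,K^6\tau]$ misses $Z$, so $z(\varphi,\theta)<\tau$. Monotonicity now gives $\varphi(\tau)\ge K^2\varphi(\theta)$.

By (3), $\xi_j(\tau)\le2\hat\xi_j(\tau)$ and $\tilde\xi_j(\tau)\le2\tau/\hat\xi_j(\tau)$.

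In the first case of (4), inequality (3) gives $\xi_j(K^6\tau)\ge\frac13K^3\xi_j(\tau)\ge K^2\xi_j(\tau)$. Applying (6) to $\xi_j$ and monotonicity to $\tilde\xi_j$, we obtain
$$\xi_j(\theta)\le2\hat\xi_j(\tau)/K^2,\qquad \tilde\xi_j(\theta)\le2\tau/\hat\xi_j(\tau).$$

In the second case, $\xi_j(K^6\tau)\le3K^3\xi_j(\tau)\le K^4\xi_j(\tau)$, and so $\tilde\xi_j(K^6\tau)\ge K^2\tilde\xi_j(\tau)$. Applying (6) to $\tilde\xi_j$ and monotonicity to $\xi_j$, we obtain
$$\xi_j(\theta)\le2\hat\xi_j(\tau),\qquad \tilde\xi_j(\theta)\le2\tau/\big(K^2\hat\xi_j(\tau)\big).$$

In each case these are the first two inequalities of (5). The other two are proved in the same way. $\square$

We now return to the game. Suppose that we know $v$ and $e>0$ with $\|v-v^*\|\le e$, and put $\tau:=4e$. By (1), the matrix $\hat A=A_s(v)$ is within $\tau/2$ of $A=A_s(v^*)$.

For each state, compute the weights $\alpha_{sj},\beta_{si}$ of (4) and an optimal column strategy $\bar x_s$ of $A_s(v)$. The linearization of $A_s(w)x_s$ at $(v,\bar x_s)$ is
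$$r_s(w,x_s):=A_s(v)x_s+\big(A_s(w)-A_s(v)\big)\bar x_s .$$
The *least-squares step with data $(v,e,K)$* returns the component $w$ of any solution of
$$(L)\qquad\min_{w,x}\ \sum_s\left[\sum_j\Big(\frac{x_{sj}}{\alpha_{sj}}\Big)^2+\sum_i\Big(\frac{\beta_{si}\,r_s(w,x_s)_i}{\tau}\Big)^2+K^2\sum_j(x_{sj}-\bar x_{sj})^2\right].$$
The variables $w\in\mathbb R^n$ and $x_s\in\mathbb R^{J_s}$ are unconstrained, so (L) amounts to one system of linear equations. In particular, $x_s$ need not be a strategy, which allows the signed combinations of Lemma 3.2.

**Lemma 3.4.** *For every game and $K\ge3$ there is a set $Z(K)$ of at most $4nm^2$ positive numbers such that, whenever $[\tau,K^6\tau]\cap Z(K)=\emptyset$, the least-squares step satisfies*
$$\|w-v^*\|\le100\,n^{1/2}m^{5/2}H\,e/K .$$

**Proof.** Let $Z(K)$ be the union of the sets of Lemma 3.3 for the matrices $A_s(v^*)$. We first bound the optimal value of (L).

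Fix a state and drop its index. We have $\hat A\bar x\le(\operatorname{val}\hat A)\mathbf 1\le(\tau/2)\mathbf 1$, so $\bar x\in X(\tau)$. Take $\theta$ and $x^\circ$ from Lemma 3.2, and take any $y^*\in Y(0)\subseteq Y(\theta)$. Combining (2) at $\theta$ with (5) gives
$$|x^\circ_j|\le2m\alpha_j,\qquad |(Ax^\circ)_i|\le4m\tau/\beta_i, \tag{7}$$
$$y^*_i\le2\beta_i/K,\qquad |(A^Ty^*)_j|\le4\tau/(K\alpha_j). \tag{8}$$
For all $w$ and $x$ we also have the identity
$$r(w,x)=Ax+(\hat A-A)(x-\bar x)+\big(A_s(w)-A\big)\bar x. \tag{9}$$
At $w=v^*$ the last term vanishes. Since $\beta_i\le K$, it follows that
$$|r(v^*,x^\circ)_i|\le\frac{4m\tau}{\beta_i}+\frac{\tau m}{2K}\le\frac{5m\tau}{\beta_i}.$$
At $(v^*,x^\circ)$ the state therefore contributes at most $4m^2|J|+25m^2|I|+m^2\le25m^3$ to the objective. Hence the optimal value of (L) is at most $\Gamma^2$, where $\Gamma:=5n^{1/2}m^{3/2}$.

Now let $(w,x)$ solve (L). In every state,
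$$|x_j|\le\Gamma\alpha_j,\qquad |r(w,x)_i|\le\Gamma\tau/\beta_i,\qquad |x_j-\bar x_j|\le\Gamma/K .$$
Multiply (9) by $y^{*T}$ and use (8). The weights cancel, and we obtain
$$\big|y^{*T}\big(A_s(w)-A\big)\bar x\big|\le\Big(2|I|+4|J|+\tfrac12|J|\Big)\frac{\Gamma\tau}{K}\le\frac{5m\Gamma\tau}{K}.$$
The expression inside the absolute value equals
$$\sum_t(y^{*T}P_{st}\bar x)(w_t-v^*_t)-(w_s-v^*_s).$$
Both $y^*$ and $\bar x$ are strategies, so the coefficients in this sum are nonnegative and add up to at most $\gamma$. Choosing $s$ with $|w_s-v_s^*|=\|w-v^*\|$ gives $(1-\gamma)\|w-v^*\|\le5m\Gamma\tau/K$, which is the assertion. $\square$

The sets $Z(K)$ are unknown, but the quality of a step can be measured by $\|F(w)\|$. We square $K$ after a good step and return to its square root after a bad one. Put
$$K_0:=400^2nm^5H^4,\qquad K_{l+1}:=K_l^2 .$$
Assume that the rewards lie in $[-1,1]$. Then $-H\mathbf 1$ is a lower vector and $\|v^*\|\le H$.

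**Algorithm 3.1** (Accelerated dual algorithm).

- Step 0. Let $v^0:=-H\mathbf 1$, $e_0:=2H$, $l:=0$ and $k:=0$.
- Step 1. Obtain $w$ from the least-squares step with data $(v^k,e_k,K_l)$. Let $\rho:=H\|F(w)\|$.
- Step 2. Let $u:=\max\{v^k,w-\rho\mathbf 1\}$. For every $s$, determine an optimal row strategy $y_s^{k+1}$ of $A_s(u)$. Let $v^{k+1}:=c(y^{k+1})$ and $e_{k+1}:=\gamma\min\{e_k,2\rho\}$.
- Step 3. **If** $4\rho^2K_l\le e_k^2$ (*success*), let $l:=l+1$. **Else** (*failure*) let $l:=\max\{l-1,0\}$.
- Step 4. **If** $e_{k+1}\le\varepsilon$, **Stop**. **Else** let $k:=k+1$ and **GoTo** Step 1.

An iteration solves at most $2m+3$ linear programs per state, each of the size of that state's matrix game. It also solves (L) and the linear program for $c(y^{k+1})$.

**Theorem 3.1.** *Let the rewards lie in $[-1,1]$ and let $0<\varepsilon\le1/4$. For any choice of optimal solutions of the subproblems, the iterates of Algorithm 3.1 satisfy*
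$$v^k\le v^{k+1}\le v^*\le v^{k+1}+e_{k+1}\mathbf 1,\qquad e_{k+1}\le\gamma e_k .$$
*The algorithm stops after at most*
$$1+4nm^2(1+6H\ln K_0)+201\,nm^2\log_2\ln(2H/\varepsilon) \tag{10}$$
*iterations. This number is $O\big(nm^2(H\log(nmH)+\log\log(1/\varepsilon))\big)$, with an absolute constant.*

**Proof.** Suppose that $v^k$ is lower and within $e_k$ of $v^*$. By Lemma 2.1(a) and (b), the vector $u$ is lower and $\|u-v^*\|\le\min\{e_k,2\rho\}$. By Lemma 2.1(c), $v^{k+1}$ is lower and $v^k\le T(u)\le v^{k+1}\le v^*$. The contraction property now proves the first assertion by induction.

Call the value of $l$ in Step 1 the *level* of the iteration, and put $\tau_k=4e_k$. If $[\tau_k,K_l^6\tau_k]$ misses $Z(K_l)$, then Lemmas 2.1(a) and 3.4 give
$$2\rho\le4H\|w-v^*\|\le K_0^{1/2}e_k/K_l\le K_l^{-1/2}e_k ,$$
so the iteration is a success. Every failure at level $l$ can therefore be assigned to a point $z\in Z(K_l)$ with
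$$K_l^{-6}z\le\tau_k\le z. \tag{11}$$

Each iteration multiplies $\tau_k$ by at most $\gamma\le\exp(-1/H)$. By (11), at most $1+6H\ln K_0$ failures at level $0$ are assigned to any one point.

Let $l\ge1$. A failure at level $l$ lowers the level to $l-1$. Between two failures at level $l$ there must therefore be a success at level $l-1$. That success divides $\tau_k$ by at least $K_{l-1}^{1/2}=K_l^{1/4}$. By (11), at most $25$ failures at level $l$ are assigned to any one point. So there are at most $100nm^2$ failures at this level.

If iteration $k$ is performed at level $l\ge1$, then a success at level $l-1$ has already occurred, and $\varepsilon<e_k\le2HK_l^{-1/4}$. Since $\ln K_l=2^l\ln K_0$ and $\ln K_0\ge4$, this implies
$$l\le\lambda:=\log_2\ln(2H/\varepsilon).$$
Thus there are at most $100nm^2\lambda$ failures at positive levels. The final level is at most $\lambda+1$, so the number of successes exceeds the number of these failures by at most $\lambda+1$. Adding the three counts gives (10). $\square$

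The last strategy $y$ guarantees the value up to $\varepsilon$ in every state. A primal solution is also available. If $v$ is the last iterate, then $T(v)\le v+\varepsilon\mathbf 1$. Optimal column strategies of the matrices $A_s(v)$ therefore concede at most $v^*+H\varepsilon\mathbf 1$.

**Remark 3.1.** The proof remains valid if Step 2 takes $v^{k+1}:=T(u)$. In that form, every linear program in the algorithm concerns a single state.

## 4. A type-2 version for discount factors close to one

The factor $H$ in (10) comes only from failures at level $0$, where a gain polynomial in $n$, $m$ and $H$ is wanted. We show that this gain can be obtained from a game whose bit size does not depend on the current accuracy.

An *approximation routine* receives a game with rational data and a rational $\delta>0$, both in binary, and returns a vector within $\delta$ of the value. The error $(v^*-v)/e$ is itself the value of a game, but that game has rewards of order $1/e$. The following lemma reduces their size.

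**Lemma 4.1.** *Let $A$ be as in Section 3 and let $0<\delta\le1/4$. With $m$ linear programs and polynomially many arithmetic operations and comparisons, one can compute a matrix $B$ of the same shape such that $\|B\|\le4^{m+3}m^4/\delta^3$ and*
$$|\operatorname{val}(B+E)-\operatorname{val}(A+E)|\le16\delta\qquad\text{whenever }\|E\|\le1 .$$

**Proof.** Write $\xi_j=\xi_j(2)$ and $\eta_i=\eta_i(2)$, and let $G:=\operatorname{diag}(\eta)A\operatorname{diag}(\xi)$. Gaussian elimination with complete pivoting gives $G=LDU$ with $D$ rectangular diagonal. Up to permutations, $L$ and $U$ are square unit triangular matrices with entries in $[-1,1]$. The absolute row and column sums of their inverses are at most $2^m$.

Put $\Lambda:=4^{m+1}m/\delta$ and $\zeta:=\delta/(4m)$. Obtain $D'$ by truncating the entries of $D$ to $[-\Lambda,\Lambda]$. Let $\xi'_j:=\max\{\xi_j,\zeta\}$ and $\eta'_i:=\max\{\eta_i,\zeta\}$, and define
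$$B:=\operatorname{diag}(\eta')^{-1}LD'U\operatorname{diag}(\xi')^{-1}.$$
Then $\|B\|\le m\Lambda/\zeta^2$, which is the stated bound.

We first show that for every $i$, some $x\in X(2)$ satisfies $(Ax)_i\le2-\omega$, where $\omega:=2/\eta_i$. If not, adding $\omega$ to every entry of row $i$ gives a matrix of value greater than $2$. Some $y\in\Sigma$ then satisfies $A^Ty>(2-\omega y_i)\mathbf 1$. Multiplying by a point of $X(0)$ shows that $\omega y_i>2$. Hence $\sigma:=\max\{2,\omega y_i-2\}$ is smaller than $\omega y_i$, and $y\in Y(\sigma)$. Lemma 3.1 gives $y_i\le\eta_i(\sigma)\le\sigma\eta_i/2<y_i$, a contradiction.

Averaging these points together with maximizers for the $\xi_j$, we obtain $\hat x\in X(2)$ with
$$\hat x_j\ge\xi_j/m,\qquad (A\hat x)_i\le2-2/(m\eta_i)\qquad\text{for all }i,j.$$

Let $\|E\|\le1$ and $\mu:=\operatorname{val}(A+E)\in[-1,1]$. An optimal column strategy $x^E$ of $A+E$ lies in $X(2)$. So $x:=(1-\delta)x^E+\delta\hat x$ lies in $X(2)$ and satisfies
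$$(A+E)x\le(\mu+4\delta)\mathbf 1,\qquad x_j\ge\delta\xi_j/m,\qquad \eta_i(Ax)_i\le2\eta_i-2\delta/m. \tag{12}$$

Put $u_j:=x_j/\xi_j\in[\delta/m,1]$. By (2), $\|Gu\|\le4$, and so $\|DUu\|\le2^{m+2}$. Define $u'$ by
$$(Uu')_k:=\max\{1,|D_{kk}|/\Lambda\}\,(Uu)_k,$$
where a missing diagonal entry is read as zero. Then $LD'Uu'=Gu$ and
$$\|u'-u\|\le2^m2^{m+2}/\Lambda=\delta/m .$$
Consequently $x':=\operatorname{diag}(\xi')u'$ is nonnegative, and
$$\|x'-x\|_1\le\delta+m\zeta\le2\delta,\qquad (Bx')_i=\eta_i(Ax)_i/\eta_i' .$$

If $\eta_i\ge\zeta$, then (12) gives $((B+E)x')_i\le\mu+6\delta$. If $\eta_i<\zeta$, then (12) gives $(Bx')_i\le2-8=-6$, and the same inequality holds. The sum of the entries of $x'$ lies in $[1-2\delta,1+2\delta]$. Dividing by this sum yields $\operatorname{val}(B+E)\le\mu+16\delta$.

The construction is symmetric in the two players. Applying the same argument to $-A^T$, $-B^T$ and $-E^T$ gives the opposite inequality. $\square$

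Suppose that $\|v-v^*\|\le e$, and let $\delta$ be the largest power of $1/2$ not exceeding $1/K_0$. The matrices
$$C_s:=\big(A_s(v)-F_s(v)\mathbf 1\mathbf 1^T\big)/e$$
have value zero. The vector $d:=(v^*-v)/e$ satisfies $\|d\|\le1$ and
$$d_s=F_s(v)/e+\operatorname{val}\Big(C_s+\sum_td_tP_{st}\Big), \tag{13}$$
where $|F_s(v)/e|\le2$.

Let $B_s$ be obtained from $C_s$ by Lemma 4.1, and form an auxiliary game as follows. Its rewards are the entries of $B_s+(F_s(v)/e)\mathbf 1\mathbf 1^T$, rounded down to multiples of $\delta$. Its transition matrices are the $P_{st}$, rounded down to multiples of $\delta/n$. The rounding is done by binary search. Both its cost and the bit size of the auxiliary game are polynomial in $n$, $m$ and $\log H$.

By (13) and Lemma 4.1, the residual of $d$ in the auxiliary game is at most $18\delta$. Let $d'$ approximate the value of that game within $\delta$. By Lemma 2.1(a), the vector $w:=v+ed'$ satisfies
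$$\|w-v^*\|\le19H\delta e. \tag{14}$$

**Algorithm 4.1** (Accelerated dual-2 algorithm). Proceed as in Algorithm 3.1, but at level $l=0$ obtain $w$ from the auxiliary game for $(v^k,e_k)$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, the iterates of Algorithm 4.1 satisfy the same inequalities, and the algorithm stops after $O(nm^2\log\log(H/\varepsilon))$ iterations. An iteration uses $O(nm)$ linear programs and at most one call to an approximation routine. The input length of that call and the number of further arithmetic operations and comparisons are polynomial in $n$, $m$ and $\log H$.*

**Proof.** The inequalities were proved for an arbitrary vector $w$. At level $0$, inequality (14) gives
$$2\rho\le76H^2\delta e_k\le K_0^{-1/2}e_k,$$
so there are no failures at this level. The other counts in the proof of Theorem 3.1 are unchanged. $\square$

With any polynomial-time approximation routine, the total number of linear programs and arithmetic operations is therefore $\operatorname{poly}(n,m,\log H)\cdot\log\log(1/\varepsilon)$. The result announced in [3] concerns such a routine. None of our proofs depends on it.

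## 5. Complexity results

We first note that the order $\log\log(1/\varepsilon)$ cannot be improved. Consider procedures that start from the data and finitely many rational constants, and that use $\varepsilon$ only in comparisons. A step is an arithmetic operation, a comparison, or the computation of a basic optimal solution of a linear program. Such a program must have previously computed coefficients and dimensions bounded independently of $\varepsilon$.

**Lemma 5.1.** *Every such procedure needs $\Omega(\log\log(1/\varepsilon))$ steps to approximate the value of Example 2.1 within $\varepsilon$.*

**Proof.** By Cramer's rule, a step multiplies the largest bit length by at most a constant. A rational number within $\varepsilon$ of the quadratic irrational $v^*$ has denominator $\Omega(\varepsilon^{-1/2})$, by Liouville's inequality. $\square$

We turn to exact solution. PosSLP is the problem of deciding whether the integer computed from $1$ by a given circuit of additions, subtractions and multiplications is positive. We use two results of Allender et al. [1]. First, PosSLP lies in the counting hierarchy. Second, polynomially many arithmetic operations and comparisons on rational inputs can be simulated in polynomial time with a PosSLP oracle.

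For a fixed integer $a\ge2$, let $\mathrm{VALUE}_a$ be the following problem. The input is a game with rational data such that $\min\{|I_s|,|J_s|\}\le a$ in every state, together with a state $s_0$ and a rational number $q$. The question is whether $v^*_{s_0}>q$. Exchanging the players decides $v^*_{s_0}<q$, so equality can be tested as well. Let $\ell$ denote the input length.

**Theorem 5.1.** *Let $a\ge2$ be fixed.*

(a) *$\mathrm{VALUE}_a$ can be decided with a PosSLP oracle in time polynomial in $\ell$ and $H$.*

(b) *With an approximation routine as a second oracle, it can be decided in time polynomial in $\ell$.*

(c) *For every fixed rational $\gamma\in(0,1)$, $\mathrm{VALUE}_a$ is polynomial-time Turing equivalent to PosSLP. In particular, it lies in the counting hierarchy.*

**Proof.** Scale the rewards into $[-1,1]$, and scale $q$ accordingly. The value is the only vector $v$ for which there are strategies with
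$$A_s(v)x_s\le0,\qquad A_s(v)^Ty_s\ge0\qquad(s=1,\dots,n).$$
Thus $v^*_{s_0}-q$ is defined by an existential formula of polynomial length in polynomials of degree at most two. Quantifier elimination [7, Ch. 14] shows that it is a root of a nonzero integer polynomial whose coefficients have at most $2^{\operatorname{poly}(\ell)}$ bits. By Cauchy's bound, there is a fixed polynomial $p$ such that $v^*_{s_0}-q$ is either zero or larger in absolute value than
$$\varepsilon:=2^{-2^{p(\ell)}} .$$

Compute $\varepsilon$ by repeated squaring, and run Algorithm 3.1 in the form of Remark 3.1. The final vector satisfies $v\le v^*\le v+\varepsilon\mathbf 1$. Hence $v^*_{s_0}>q$ if and only if $v_{s_0}>q$.

By Theorem 3.1, the number of iterations is polynomial in $\ell$ and $H$. Each linear program has $m^{O(a)}$ bases and can be solved by enumerating them. Problem (L) is solved by Gaussian elimination. The simulation of [1] now proves (a). Using Algorithm 4.1 instead proves (b), because $\log H$ is polynomial in $\ell$ and the bits of the auxiliary games are obtained by comparisons.

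For (c), it remains to reduce PosSLP to $\mathrm{VALUE}_2$. Related simulations of circuits by games appear in [13]. We construct pairs of states $b^{+1},b^{-1}$ with values $b$ and $-b$, where $|b|\le1$. An absorbing state with reward zero gives $b=0$. States with reward $\pm1$ that move to it give $b=1$. Given pairs for $b$ and $c$, and a sign $\sigma\in\{-1,1\}$, we use two kinds of new state.

* A *sum state* has one action for each player, reward $0$, and discounted probability $\gamma/2$ of moving to each of $b^\sigma$ and $c^\sigma$. Its value is $\sigma\gamma(b+c)/2$.
* A *product state* has actions $i,j\in\{-1,1\}$, reward $ij$, and discounted probability $\gamma/2$ of moving to each of $b^{\,i}$ and $c^{-\sigma j}$. For mixed actions with means $\bar\imath$ and $\bar\jmath$, the payoff is
$$(\bar\imath-\sigma\gamma c/2)(\bar\jmath+\gamma b/2)+\sigma\gamma^2bc/4 .$$
Either player can make the first term zero, so the value is $\sigma\gamma^2bc/4$.

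We thus obtain pairs for $b\oplus c:=\gamma(b+c)/2$ and $b\otimes c:=\gamma^2bc/4$. Negation interchanges the two states of a pair.

Represent each gate of the circuit as a quotient $N/D$ of two such numbers with $D>0$, starting from $1/1$. A product gate is represented by $(N_1\otimes N_2)/(D_1\otimes D_2)$. A sum or difference gate is represented by
$$\frac{(N_1\otimes D_2)\oplus(\pm N_2\otimes D_1)}{(D_1\otimes D_2)\oplus0}.$$
Each gate adds a bounded number of states. The output of the circuit is positive exactly when the state for its numerator has positive value. $\square$

By (b), any polynomial-time approximation routine extends the equivalence in (c) to discount factors given in binary. The bound on the number of actions is used only to solve the linear programs of a single state with polynomially many arithmetic operations. Theorems 3.1 and 4.1 do not need it. The constants in the algorithms were chosen to keep the proofs short, and we make no claim about numerical performance.
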